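# Ha's directional derivative of a set-valued map, scattered sets and the size of the continuum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ha defined a directional derivative of a compact-valued map $F$ between Banach spaces as a limit of algebraic difference quotients in a Hausdorff-type distance relative to an ordering cone $K$. We ask at which points a map that has this derivative can take more than one value. Let $K\neq\{0\}$ be closed, convex and pointed. For maps that have the derivative at every point in every nonzero direction, the sets of such points are exactly the sets that meet each line in a scattered set. Finitely many exceptional unit directions at each point already allow $F$ to be nowhere single-valued. On a separable space of dimension at least two, this is possible with at most $m$ exceptional unit directions at each point if and only if $2^{\aleph_0}<\aleph_{\lfloor m/2\rfloor}$. In particular, the case $m=4$ is equivalent to the continuum hypothesis. We also prove a sharp dimension bound for upper semicontinuous maps on $\mathbb R^n$ and answer a question of Ha on ideal maximizers.

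**Key Words:** Set-valued map, directional derivative, Hausdorff-type distance, scattered set, continuum hypothesis, set optimization

**Mathematics subject classifications (MSC 2020):** 49J53, 26E25, 03E50, 90C46

## 1 Introduction

First-order conditions in set optimization require a derivative of the objective map, and hence some way of subtracting sets. The algebraic difference is the simplest candidate. Its well-known defect is that $A-A\ne\{0\}$ when $A$ has more than one point, and most constructions avoid it. Banks and Jacobs [1] embed convex sets into a normed space, Hamel and Schrage [7] use a residuation, and Jahn [9] and Dempe and Pilecka [2] use differences of Demyanov type.

Ha [6] keeps the algebraic difference. She defines $DF(x,u)$ through the limit of $(F(x+tu)-F(x))/t$ in a distance that identifies a set $A$ with $A+K$, and she derives optimality conditions for several set order relations. For later work with a Hausdorff-type distance, see Han [8]. The cone can absorb the defect of the difference: in [6, Example 4.1 (iii), (iv)] the derivative exists at a point where $F$ has two values. This raises a question which, to our knowledge, has not been studied. *On which sets can a map that is differentiable in this sense be multivalued?*

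We answer it for compact-valued maps defined on a whole Banach space and for any pointed closed convex cone $K\ne\{0\}$. If the derivative exists everywhere in all nonzero directions, the possible sets are precisely those whose intersection with every line is scattered (Theorem 4.1). If it may fail in finitely many unit directions at each point, the map can be multivalued everywhere. On separable spaces of dimension at least two, the least uniform bound for the number of these directions is $2n+2$ when $2^{\aleph_0}=\aleph_n$ with $n$ finite, and there is no uniform bound when the continuum is larger (Theorem 5.1). Upper semicontinuous maps on $\mathbb R^n$ behave differently. Outside a set of Hausdorff dimension at most $n-1$, the derivative fails in almost every direction at each multivalued point (Theorem 5.2).

Several of our tools are classical. Scattered sets occur as exceptional sets on the line in the work of Charzyński, Jurek and Szpilrajn, see [16], and our Baire category argument on the line is of the kind used by Fort [5]. The combinatorial lemma on points and lines uses the method of Erdős and Hajnal [3] and of Erdős, Jackson and Mauldin [4]. The latter paper, extending theorems of Sierpiński, Kuratowski and Davies, expresses bounds on the continuum by partitions of lines and space. The closest analogue of Theorem 5.1 that we know is Morayne's theorem [14]: the continuum hypothesis holds if and only if some surjection $\mathbb R\to\mathbb R^2$ has at each point at least one differentiable coordinate.

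Section 2 recalls the definitions. Section 3 treats the derivative at one point. Sections 4 and 5 contain the main results, and Section 6 returns to optimality conditions.

## 2 Notation and preliminary facts

We work in ZFC. Let $X\neq\{0\}$ and $Y$ be real Banach spaces and let $K\subset Y$ be a pointed closed convex cone. We write $y_1\le y_2$ if $y_2-y_1\in K$. The set of minimal points of $A\subset Y$ is $\mathrm{Min}(A)$. A point $a\in A$ is the *greatest element* of $A$ if $A\subseteq a-K$. The set $A$ is *$K$-compact* if each cover of $A$ by sets $U_\alpha+K$, with $U_\alpha$ open, has a finite subcover. We often write $y$ for $\{y\}$. Lines are affine lines.

Let $\Delta_{-K}(y):=\operatorname{dist}(y,-K)-\operatorname{dist}(y,Y\setminus(-K))$. The Hausdorff-type distance of [6] is
$$d_K(A,B):=\max\{h_K(A,B),h_K(B,A)\},\qquad h_K(A,B):=\sup_{b\in B}\inf_{a\in A}\Delta_{-K}(a-b).$$
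It is translation invariant. By [6, Proposition 3.2], it is a positively homogeneous pseudometric on the nonempty $K$-compact sets, and $d_K(A,B)=0$ if and only if $A+K=B+K$.

It is convenient to use positive parts. Put
$$q(y):=\operatorname{dist}(y,-K)=\max\{\Delta_{-K}(y),0\},\qquad e(A,B):=\sup_{b\in B}\inf_{a\in A}q(a-b).$$
The function $q$ is sublinear, increasing and 1-Lipschitz, and it vanishes exactly on $-K$. Hence $e$ satisfies the triangle inequality. Since $d_K\ge0$, we have $d_K(A,B)=\max\{e(A,B),e(B,A)\}$. In particular,
$$d_K(A,z)=\max\Big\{\inf_{a\in A}q(a-z),\ \sup_{a\in A}q(z-a)\Big\}.\tag{1}$$
Also $e(A,z)=\operatorname{dist}(z,A+K)$. On singletons, $d_K$ is given by the norm $|y|:=\max\{q(y),q(-y)\}$, which is equivalent to the original norm if $\dim Y<\infty$.

**Lemma 2.1.** *Let $D\subset Y$ be nonempty and $K$-compact, and let $\psi:Y\to[0,\infty)$ be continuous and increasing. If $\inf_D\psi=0$, then $\psi$ vanishes at a point of $D$.*

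*Proof.* Otherwise the open sets $U_j:=\{\psi>1/j\}$, which satisfy $U_j=U_j+K$, cover $D$ and have no finite subcover. □

All maps $F:X\rightrightarrows Y$ below have **compact values**. A vector $u$ is admissible at $x\in\operatorname{dom}F$ if $x+tu\in\operatorname{dom}F$ for small $t>0$. We use the derivative in the form given by [6, Definition 4.1 and Proposition 4.1].

**Definition 2.1.** Let $u$ be admissible at $x\in\operatorname{dom}F$. The derivative $DF(x,u)$ *exists* and equals $D$ if $D$ is nonempty and $K$-compact, $D=\mathrm{Min}(D)$, and
$$\lim_{t\downarrow0}d_K\Big(\frac{F(x+tu)-F(x)}{t},D\Big)=0.$$
Here $A-B:=\{a-b\mid a\in A,\ b\in B\}$.

Existence is not affected when $u$ is multiplied by a positive number. The object of our study is the set
$$M(F):=\{x\in X\mid F(x)\text{ has at least two points}\}.$$

## 3 The derivative at a single point

**Proposition 3.1.** *Let $u$ be admissible at $x\in\operatorname{dom}F$.*

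*(i) If $DF(x,u)$ exists, then $F(x)$ has a greatest element $f(x)$, and*
$$d_K(F(x+tu),f(x))=O(t)\quad\text{as }t\downarrow0.\tag{2}$$

*(ii) If $F(x)$ has a greatest element $f(x)$, then the quotient in Definition 2.1 can be replaced by*
$$B_t:=\frac{F(x+tu)-f(x)}{t}.\tag{3}$$

*Proof.* Assertion (ii) holds because
$$F(x+tu)-F(x)+K=F(x+tu)-f(x)+K.\tag{4}$$
For (i), take $c>d_K(DF(x,u),0)$. For small $t$ we have $d_K(F(x+tu)-F(x),0)<ct$. By (1), there are $a_t\in F(x+tu)$ and $b_t\in F(x)$ with $q(a_t-b_t)<ct$, and $q(b-a_t)<ct$ for every $b\in F(x)$. Thus $q(b-b_t)<2ct$ for every $b\in F(x)$. Since $F(x)$ is compact, $b_t$ has a cluster point $f(x)\in F(x)$ as $t\downarrow0$, and $b\le f(x)$ for all $b\in F(x)$. Now (4) gives (2). □

From now on $f(x)$ denotes the greatest element of $F(x)$ whenever there is one, and
$$w(x):=d_K(F(x),f(x))=\max_{y\in F(x)}q(f(x)-y).$$
Since $K$ is pointed, $w(x)>0$ if and only if $x\in M(F)$.

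**Remark 3.1.** By Proposition 3.1 (i), no derivative exists at a point of $M(F)$ if $K=\{0\}$ or if $u=0$. This is why these two cases are excluded from our question.

Recall that $F$ is *$K$-convex* if
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(\lambda x_1+(1-\lambda)x_2)+K$$
for $x_1,x_2\in\operatorname{dom}F$ and $\lambda\in[0,1]$. It is *$K$-Lipschitz* near $x$ if $F(x_1)\subseteq F(x_2)+L\|x_1-x_2\|\mathbb B+K$ for some $L$ and all $x_1,x_2\in\operatorname{dom}F$ near $x$, where $\mathbb B$ is the unit ball.

**Corollary 3.1.** *Suppose that $DF(x,u)$ exists for some $u$. If $F$ is $K$-convex, or $K$-Lipschitz near $x$, or lower semicontinuous at $x$, then $F(x)$ is a singleton.*

*Proof.* Let $y\in F(x)$. In each case $\operatorname{dist}(y,F(x+tu)+K)\to0$ as $t\downarrow0$. In the last two cases this is immediate. In the first, fix $r>0$ and $z\in F(x+ru)$, and note that $y+\frac tr(z-y)\in F(x+tu)+K$ for $0<t<r$. By (2), the same distance tends to $q(f(x)-y)$. Hence $f(x)\le y$, and so $y=f(x)$. □

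For $u\ne0$, let
$$G_u:=\{x\in M(F)\mid DF(x,u)\text{ exists}\}.$$
The next proof is the usual one for the countability of the jumps of a real function.

**Lemma 3.1.** *The set $G_u$ meets every line parallel to $u$ in a countable set.*

*Proof.* Let $\ell$ be such a line, $x\in G_u\cap\ell$ and $\varepsilon>0$. By (2), there is $\delta>0$ with $d_K(F(x+tu),f(x))\le\varepsilon$ for $0<t<\delta$. Suppose that $y=x+su\in G_u$ with $0<s<\delta$. Letting $t\downarrow s$ and using (2) at $y$, we get $|f(y)-f(x)|\le\varepsilon$. Hence $w(y)\le2\varepsilon$.

Thus every point of $\{y\in G_u\cap\ell\mid w(y)>2\varepsilon\}$ is isolated from one side in this set, which is therefore countable. Since $w>0$ on $G_u$, the assertion follows. □

## 4 Maps with a derivative in every direction

In this section and the next one, $\operatorname{dom}F=X$. We call $F$ *directionally differentiable* if $DF(x,u)$ exists for all $x\in X$ and all $u\neq0$. We first show that the derivative of such a map is the derivative of a single-valued map.

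**Proposition 4.1.** *The map $F$ is directionally differentiable if and only if every $F(x)$ has a greatest element $f(x)$ and the following hold for all $x\in X$ and $u\ne0$:*

*(a) the limit $f'(x,u):=\lim_{t\downarrow0}(f(x+tu)-f(x))/t$ exists in $(Y,|\cdot|)$;*

*(b) $w(x+tu)=o(t)$ as $t\downarrow0$.*

*In this case $DF(x,u)=\{f'(x,u)\}$.*

*Proof.* By Proposition 3.1 (i), we may assume that $f$ is defined on $X$. Fix $x$ and $u$, let $B_t$ be as in (3), and put $v_t:=(f(x+tu)-f(x))/t$. Then
$$d_K(B_t,v_t)=w(x+tu)/t.\tag{5}$$
Hence (a) and (b) imply $DF(x,u)=\{f'(x,u)\}$.

Conversely, let $F$ be directionally differentiable and let $D:=DF(x,u)$. For fixed $t>0$, relation (2) at the point $x+tu$ gives
$$d_K\big(B_s,\tfrac ts v_t\big)=\tfrac1s\,d_K\big(F(x+su),f(x+tu)\big)\to0\quad\text{as }s\downarrow t.$$
Therefore $d_K(v_t,D)=\lim_{s\downarrow t}d_K(B_s,D)$, and this tends to $0$ as $t\downarrow0$. Together with (5), this proves (b).

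The function $\psi(z):=\sup_{a\in D}q(z-a)$ is finite, continuous and increasing, and
$$\inf_D\psi\le e(D,v_t)+e(v_t,D)\to0.$$
By Lemma 2.1, some $z\in D$ satisfies $z\le a$ for all $a\in D$. Then $D=\mathrm{Min}(D)=\{z\}$ and $|v_t-z|\to0$, which is (a). □

Condition (b) does not involve the value $w(x)$, so it does not force $w$ to vanish. We now determine where $w$ can be positive, starting with one dimension.

A set $S\subseteq\mathbb R$ is *scattered* if each of its nonempty subsets has an isolated point. Such a set is countable. Each $s\in S$ has an ordinal $\rho(s)$, its Cantor–Bendixson rank, and all other points of $S$ near $s$ have smaller rank. The following lemma belongs to the classical theory mentioned in the Introduction.

**Lemma 4.1.** *A set $S\subseteq\mathbb R$ is scattered if and only if $S=\{\omega>0\}$ for some $\omega:\mathbb R\to[0,\infty)$ such that*
$$\lim_{s\to t,\ s\ne t}\frac{\omega(s)}{|s-t|}=0\quad\text{for every }t\in\mathbb R.\tag{6}$$

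*Proof.* Suppose that $\{\omega>0\}$ has a nonempty subset $S_0$ without isolated points. For each $j\ge1$, the open set
$$U_j:=\bigcup_{s\in S_0}\big\{t\mid 0<|t-s|<\min\{\omega(s),1/j\}\big\}$$
meets $\overline{S_0}$ in a dense subset of $\overline{S_0}$. By Baire's theorem some $t$ lies in all $U_j$, and (6) fails at $t$.

Conversely, let $S$ be scattered and list it without repetitions as $s_1,s_2,\dots$. Choose positive numbers $r_1\ge r_2\ge\cdots$ such that $\rho(s)<\rho(s_j)$ whenever $s\in S$ and $0<|s-s_j|\le2r_j$. Put $\omega(s_j):=r_j/j$, and $\omega:=0$ off $S$.

Fix $t$. If $i<j$, $|s_i-t|\le r_i$ and $|s_j-t|\le r_j$, then $\rho(s_j)<\rho(s_i)$. There is no infinite decreasing sequence of ordinals, so $|s_j-t|\le r_j$ holds for only finitely many $j$. For all other $j$ we have $\omega(s_j)\le|s_j-t|/j$. This gives (6). □

In higher dimensions infinitely many lines pass through each point. The infimum of the functions supplied by Lemma 4.1 may then vanish where we need it to be positive. The next lemma reduces the infimum to a finite minimum. We claim no novelty for it, since it is a form of the arguments in [3, 4], but we prove the version that we need.

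**Lemma 4.2.** *Let $\mathcal A$ be a family of lines in $X$. One can assign to each $x\in X$ a finite set $\mathcal L(x)\subseteq\mathcal A$ of lines through $x$ so that*
$$T_\ell:=\{x\in\ell\mid \ell\notin\mathcal L(x)\}$$
*is finite for every $\ell\in\mathcal A$. If $\operatorname{card}\mathcal A\le\aleph_n$ with $n$ finite, one can also achieve $\operatorname{card}\mathcal L(x)\le n+1$ for all $x$.*

*Proof.* We use induction on $\kappa:=\operatorname{card}\mathcal A$. If $\mathcal A$ is countable, list it without repetitions and let $\mathcal L(x)$ consist of the first line through $x$, if there is one. Each line meets its predecessors in finitely many points, so each $T_\ell$ is finite.

Let $\kappa$ be uncountable. For $\mathcal B\subseteq\mathcal A$, let $P(\mathcal B)$ be the set of points that lie on at least two lines of $\mathcal B$. Call $\mathcal B$ *saturated* if it contains every line of $\mathcal A$ that passes through two points of $P(\mathcal B)$. The union of a chain of saturated families is saturated. Every $\mathcal B$ is contained in a smallest saturated family. This family is obtained in countably many steps and has cardinality at most $\operatorname{card}\mathcal B+\aleph_0$.

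Write $\mathcal A=\{\ell_\beta\mid\beta<\kappa\}$. For $\alpha<\kappa$, let $\mathcal A_\alpha$ be the smallest saturated family containing all $\ell_\beta$ with $\beta<\alpha$. Then $\mathcal A_0=\emptyset$, and $\mathcal A_\alpha=\bigcup_{\beta<\alpha}\mathcal A_\beta$ for limit $\alpha$. So the families $\mathcal B_\alpha:=\mathcal A_{\alpha+1}\setminus\mathcal A_\alpha$ partition $\mathcal A$, and each has cardinality less than $\kappa$. Let $\mathcal L_\alpha$ be the assignment for $\mathcal B_\alpha$ given by induction, and put
$$\mathcal L(x):=\bigcup\{\mathcal L_\alpha(x)\mid \alpha<\kappa,\ x\notin P(\mathcal A_\alpha)\}.$$
A line $\ell\in\mathcal B_\alpha$ contains at most one point of $P(\mathcal A_\alpha)$, because $\mathcal A_\alpha$ is saturated. Hence $T_\ell$ is finite.

Fix $x$ and suppose that an index $\beta$ contributes a line to $\mathcal L(x)$. The lines contributed by smaller indices belong to $\mathcal A_\beta$ and pass through $x\notin P(\mathcal A_\beta)$, so there is at most one of them. Thus at most two indices contribute. If $\beta$ is the largest one, then
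$$\operatorname{card}\mathcal L(x)\le\operatorname{card}\mathcal L_\beta(x)+1.$$
This proves both finiteness and the bound $n+1$. □

When $K\ne\{0\}$, we fix $k\in K$ with $q(k)=1$. To a function $\omega:X\to[0,\infty)$ we associate the map
$$F_\omega(x):=\{-sk\mid 0\le s\le\omega(x)\}.$$
For this map $f=0$ and $w=\omega$. By (5), $DF_\omega(x,u)=\{0\}$ whenever $\omega(x+tu)=o(t)$.

**Theorem 4.1.** *Let $K\ne\{0\}$ and $E\subseteq X$. There is a directionally differentiable map $F:X\rightrightarrows Y$ with $M(F)=E$ if and only if $E\cap\ell$ is scattered for every line $\ell\subseteq X$.*

*In this case $F$ can be chosen convex-valued, and its greatest elements can be given by any prescribed map $f:X\to Y$ that satisfies condition (a) of Proposition 4.1.*

*Proof.* Let $F$ be directionally differentiable. By Proposition 4.1 (b), applied to $u$ and $-u$, the restriction of $w$ to any line satisfies (6). Since $M(F)=\{w>0\}$, Lemma 4.1 gives necessity.

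For sufficiency, Lemma 4.1 provides on each line $\ell$ a function $\omega_\ell\ge0$ that satisfies (6) and is positive exactly on $E\cap\ell$. Apply Lemma 4.2 to the family of all lines. Put $\omega:=0$ off $E$ and
$$\omega(x):=\min\big(\{1\}\cup\{\omega_\ell(x)\mid\ell\in\mathcal L(x)\}\big)\quad\text{for }x\in E.$$
Then $\{\omega>0\}=E$. On each line $\ell$ we have $\omega\le\omega_\ell$ outside the finite set $T_\ell$. Hence $\omega(x+tu)=o(t)$ for all $x$ and all $u\ne0$. By Proposition 4.1, the map $F:=f+F_\omega$ has the required properties. □

**Example 4.1.** Let $K\ne\{0\}$. Every subset of the unit sphere of a strictly convex space equals $M(F)$ for a directionally differentiable $F$. So does every dense subset of $\mathbb R^2$ without three collinear points. The countable set $\mathbb Q\times\{0\}$ does not.

## 5 Maps with few singular directions

**Definition 5.1.** A unit vector $u$ is a *singular direction* of $F$ at $x$ if $DF(x,u)$ does not exist.

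By Theorem 4.1, a map without singular directions is single-valued at all but countably many points of each line. Finitely many singular directions at each point are enough to destroy this conclusion.

**Theorem 5.1.** *Let $K\ne\{0\}$.*

*(i) There is a map $F:X\rightrightarrows Y$ with $M(F)=X$ that has only finitely many singular directions at each point.*

*(ii) Let $X$ be separable with $\dim X\ge2$, and let $m\ge0$ be an integer. There is a map $F:X\rightrightarrows Y$ with $M(F)=X$ and at most $m$ singular directions at each point if and only if*
$$2^{\aleph_0}<\aleph_{\lfloor m/2\rfloor}.$$
*Thus no such map exists for $m\le3$, and for $m=4$ its existence is equivalent to the continuum hypothesis.*

*Proof.* (i) Apply Lemma 4.2 to the family of all lines and put
$$\omega(y):=\min\big(\{1\}\cup\{\|y-x\|^2\mid \ell\in\mathcal L(y),\ x\in T_\ell\}\big).$$
The minimum is taken over a finite set. It is positive, because $y\notin T_\ell$ for $\ell\in\mathcal L(y)$. So $M(F_\omega)=X$.

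Let $\ell=x+\mathbb Ru$ with $\ell\notin\mathcal L(x)$. Then $x\in T_\ell$, and hence $\omega(y)\le\|y-x\|^2$ for all $y\in\ell\setminus T_\ell$. Since $T_\ell$ is finite, $DF_\omega(x,u)=\{0\}$. Thus $F_\omega$ has at most $2\operatorname{card}\mathcal L(x)$ singular directions at $x$.

(ii) The "if" part. Put $N:=\lfloor m/2\rfloor$. A separable space contains at most $2^{\aleph_0}\le\aleph_{N-1}$ lines. So in (i) we can take $\operatorname{card}\mathcal L(x)\le N$ for all $x$.

The "only if" part. Suppose that $F$ exists and that $2^{\aleph_0}\ge\aleph_{\lfloor m/2\rfloor}$. Put $N:=\max\{1,\lfloor m/2\rfloor\}$, so that $2^{\aleph_0}\ge\aleph_N$. After restricting $F$ to a two-dimensional subspace, we may assume that $X=\mathbb R^2$. By Proposition 3.1, $f$ and $w$ are defined everywhere, and $w>0$.

Call a line through $x$ *singular at $x$* if both of its unit directions are singular at $x$. At most $N$ lines are singular at each point. We reach a contradiction in three steps.

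*Step 1. The map $f:\mathbb R^2\to(Y,|\cdot|)$ is continuous at every point of a dense $G_\delta$ set $C$.*

Fix $x\in\mathbb R^2$ and $\varepsilon>0$. By (2), the sets
$$U_j:=\{u\mid \|u\|=1,\ d_K(F(x+tu),f(x))\le\varepsilon\text{ for }0<t<1/j\}$$
cover the unit circle up to a finite set. By Baire's theorem, some $U_j$ is dense in an open arc $J$. Consider the open sector
$$\Omega:=\{x+tu\mid u\in J,\ 0<t<1/j\}.$$

Let $y\in\Omega$, and choose a nonsingular direction $v$ at $y$ that is not parallel to $y-x$. The direction of $y+sv-x$ turns continuously and strictly monotonically with $s$. So there are $s_i\downarrow0$ such that $y+s_iv\in\Omega$ and this direction belongs to $U_j$. Then $d_K(F(y+s_iv),f(x))\le\varepsilon$, and (2) at $y$ gives $|f(y)-f(x)|\le\varepsilon$.

Hence the open set of points at which the oscillation of $f$ is less than $3\varepsilon$ contains $\Omega$. Since $x\in\overline\Omega$ and $x$ was arbitrary, this open set is dense. Step 1 follows.

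*Step 2. There is a line $\ell$ with a dense subset $Q\subseteq\ell\cap C$ such that $\ell$ is not singular at any point of $Q$.*

Fix pairwise nonparallel unit vectors $u_0,\dots,u_N$. The linear map $(s_0,\dots,s_N)\mapsto\sum_i s_iu_i$ from $\mathbb R^{N+1}$ onto $\mathbb R^2$ is open. Therefore
$$R:=\Big\{(s_0,\dots,s_N)\ \Big|\ \sum_{i=0}^N s_iu_i+\mathbb Qu_0\subseteq C\Big\}$$
is comeagre. Mycielski's theorem [10, Theorem 19.1] states that for every comeagre $R\subseteq\mathbb R^{N+1}$ there is a Cantor set $P\subset\mathbb R$ such that all $(N+1)$-tuples of distinct points of $P$ lie in $R$. Since $\operatorname{card}P\ge\aleph_N$, we can choose $s_0\in P$ and pairwise disjoint sets $S_1,\dots,S_N\subseteq P\setminus\{s_0\}$ with $\operatorname{card}S_i=\aleph_i$. Put $S_0:=s_0+\mathbb Q$.

We now use the counting argument of Sierpiński and Kuratowski [11]. Choose $s_N\in S_N,\dots,s_1\in S_1$, in this order, so that for each $i=N,\dots,1$ the set
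$$S_0u_0+\dots+S_{i-1}u_{i-1}+s_iu_i+\dots+s_Nu_N\tag{7}$$
is disjoint from $G_{u_i}\cup G_{-u_i}$. To see that this is possible, suppose that $s_N,\dots,s_{i+1}$ have been chosen. The set (7) with the term $s_iu_i$ omitted has at most $\aleph_{i-1}$ points $p$. By Lemma 3.1, each line $p+\mathbb Ru_i$ excludes only countably many values of $s_i$. So at most $\aleph_{i-1}$ of the $\aleph_i$ elements of $S_i$ are excluded.

Put
$$z:=\sum_{i=0}^N s_iu_i,\qquad Q:=z+\mathbb Qu_0,\qquad \ell:=z+\mathbb Ru_0.$$
Since $(s_0,\dots,s_N)\in R$, we have $Q\subseteq C$. Each $x\in Q$ lies in all the sets (7) and in $M(F)$. So the $N$ lines $x+\mathbb Ru_i$, $1\le i\le N$, are singular at $x$. Therefore $\ell$ is not singular at $x$.

*Step 3. The contradiction.*

Let $x\in Q$ and choose $u\in\{u_0,-u_0\}$ such that $DF(x,u)$ exists. By (2) and the continuity of $f$ at $x$,
$$w(x+tu)\le d_K(F(x+tu),f(x))+|f(x)-f(x+tu)|\to0\quad\text{as }t\downarrow0.$$
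Since $Q$ is dense in $\ell$, each set $\{y\in\ell\mid w(y)\ge1/j\}$ is nowhere dense in $\ell$. These sets cover $\ell$, which contradicts Baire's theorem. □

Upper semicontinuity rules out such maps on $\mathbb R^n$, $n\ge2$, even if a null set of singular directions is allowed at each point. We reduce the question to points of a closed set that can be reached by segments from its complement. We then use the energy method of the Marstrand–Mattila projection and slicing theorems [12, 13]. Let $\sigma$ be the surface measure on the Euclidean unit sphere $S^{n-1}$.

**Theorem 5.2.** *Let $n\ge2$ and let $F:\mathbb R^n\rightrightarrows Y$ be upper semicontinuous with nonempty compact values. There is a Borel set $Z$ of Hausdorff dimension at most $n-1$ such that at each $x\in M(F)\setminus Z$, $\sigma$-almost every direction is singular. If $K\ne\{0\}$, the bound $n-1$ cannot be lowered.*

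*Proof.* The set $F(\mathbb R^n)$ is a countable union of compact sets, so it has a countable dense subset $Y_0$. For $z\in Y_0$ and rational $r>0$, the set
$$C_{z,r}:=\{x\mid e(F(x),z)\le r\}$$
is closed by upper semicontinuity.

Let $u\in S^{n-1}$ and $x\in G_u$. Choose $y\in F(x)$ with $q(f(x)-y)=w(x)$, a rational $r$ with $0<r<w(x)/2$, and $z\in Y_0$ with $\|z-y\|\le r$. Then $x\in C_{z,r}$, while (2) gives
$$e(F(x+tu),z)\to q(f(x)-z)\ge w(x)-r>r.$$
So $(x,u)$ belongs to one of the countably many sets
$$A=\{(x,u)\in C_{z,r}\times S^{n-1}\mid x+tu\notin C_{z,r}\text{ for }0<t\le1/j\},\qquad j\ge1.$$
Each $A$ is Borel, since it is an open condition on $(x,u)$ that the segment $x+[1/i,1/j]u$ miss $C_{z,r}$. Hence
$$Z_A:=\{x\mid\sigma\{u\mid(x,u)\in A\}>0\}$$
is Borel. Let $Z$ be the union of the sets $Z_A$. At a point of $M(F)\setminus Z$, the nonsingular directions lie in a countable union of null sets. It remains to show that $\dim_H Z_A\le n-1$.

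Suppose not. By Frostman's lemma [13, Theorem 8.8], there are $s>n-1$ and a probability measure $\mu$ with compact support in $Z_A$ such that every ball of radius $\tau$ has measure at most $c\tau^s$. Here and below, $c$ denotes constants that depend only on $n$, $s$ and $\mu$. After restricting and normalizing $\mu$, we may assume that its support has diameter at most $1/j$. Put
$$A^u:=\{x\in\operatorname{supp}\mu\mid(x,u)\in A\}.$$
By Fubini's theorem, $\int\mu(A^u)\,d\sigma(u)>0$. By the definition of $A$, the orthogonal projection $\pi_u$ onto $u^\perp$ is injective on $A^u$.

Fix $\eta>0$ and, for $0<\delta\le1$, put
$$I_\delta(u):=\delta^{1-n}(\mu\times\mu)\{(x,x')\mid\|x-x'\|\le\eta,\ \|\pi_u(x-x')\|\le\delta\}.$$
For $v\ne0$ we have $\sigma\{u\mid\|\pi_uv\|\le\delta\}\le c(\delta/\|v\|)^{n-1}$. Therefore
$$\int I_\delta\,d\sigma\le c\iint_{\|x-x'\|\le\eta}\|x-x'\|^{1-n}\,d\mu(x)\,d\mu(x')\le c\,\eta^{s-n+1}.\tag{8}$$

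Let $T\subseteq A^u$ be compact. Since $\pi_u$ is injective on $T$, for all small $\delta$ the relations $x,x'\in T$ and $\|\pi_u(x-x')\|\le\delta$ imply $\|x-x'\|\le\eta$. Partition $\pi_u(T)$ into at most $c\delta^{1-n}$ Borel sets $V_i$ of diameter at most $\delta$. By the Cauchy–Schwarz inequality,
$$\mu(T)^2\le c\,\delta^{1-n}\sum_i\mu(T\cap\pi_u^{-1}V_i)^2\le c\,I_\delta(u).$$
By inner regularity, $\mu(A^u)^2\le c\liminf_{i\to\infty}I_{1/i}(u)$. Fatou's lemma and (8) give
$$\int\mu(A^u)^2\,d\sigma(u)\le c\,\eta^{s-n+1}.$$
Letting $\eta\downarrow0$, we obtain a contradiction.

For sharpness, let $\omega$ be the indicator function of $S^{n-1}$. Then $F_\omega$ is upper semicontinuous and has no singular directions, and $M(F_\omega)=S^{n-1}$. □

**Remark 5.1.** For $n=2$ and $K\neq\{0\}$, "almost every direction" cannot be replaced by "every direction". Nikodym [15] constructed a measurable set of full measure in the unit square such that through each of its points there is a line meeting the set nowhere else. Let $\omega$ be the indicator function of a compact subset of positive area. Then $F_\omega$ is upper semicontinuous, $M(F_\omega)$ has positive area, and there are at least two nonsingular directions at each of its points.

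## 6 Consequences for minimizers and maximizers

We use three set order relations from [6]:

- $A\preceq_lB$ means $B\subseteq A+K$;
- $A\preceq_uB$ means $A\subseteq B-K$;
- $A\preceq_cB$ means that $A=B$ or $A-B\subseteq-K$.

Propositions 4.3, 4.4 (ii), 4.6 and 5.2 of [6] combine the existence of a derivative at $x$ with a Lipschitz or convexity assumption. By Corollary 3.1, they concern points where $F(x)$ is a singleton. At the remaining points, the existence of the derivative already excludes descent for $\preceq_l$, whatever its value is.

**Proposition 6.1.** *If $x\in M(F)$ and $DF(x,u)$ exists, then $F(x+tu)\not\preceq_lF(x)$ for all small $t>0$.*

*Proof.* By (2), $e(F(x+tu),F(x))\to e(f(x),F(x))=w(x)>0$. On the other hand, $A\preceq_lB$ implies $e(A,B)=0$. □

**Example 6.1.** Let $X=Y=\mathbb R$ and $K=\mathbb R_+$. Put $F(0):=[-1,0]$ and $F(x):=\{-|x|\}$ for $x\ne0$. This map is directionally differentiable, and $DF(0,\pm1)=\{-1\}$. Nevertheless $F(x)\not\preceq_lF(0)$ for $0<|x|<1$, so $0$ is a local strict $\preceq_l$-minimizer.

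A point $x\in\operatorname{dom}F$ is a *local ideal $\preceq$-maximizer* if $F(x')\preceq F(x)$ for all $x'\in\operatorname{dom}F$ near $x$, $x'\ne x$. Ha proved that $DF(x,u)$, when it exists, then meets $-K$ [6, Proposition 5.1 (ii)]. In [6, Remark 5.1] she asked whether the stronger relation $DF(x,u)\preceq_c\{0\}$ holds for $\preceq_u$ and $\preceq_c$. The answer is affirmative.

**Proposition 6.2.** *Let $x$ be a local ideal $\preceq_u$-maximizer or $\preceq_c$-maximizer of $F$. If $DF(x,u)$ exists, then $DF(x,u)\subseteq-K$.*

*Proof.* Since $\preceq_c$ implies $\preceq_u$, in both cases Proposition 3.1 gives
$$F(x+tu)\subseteq F(x)-K\subseteq f(x)-K$$
for small $t$. So the sets $B_t$ in (3) lie in $-K$.

Let $D:=DF(x,u)$, $a\in D$ and $\varepsilon>0$. Take a small $t$ with $d_K(B_t,D)<\varepsilon$. There are $b\in B_t$ with $q(b-a)<\varepsilon$ and $z\in D$ with $q(z-b)<\varepsilon$. Since $q(b)=0$, we get $q(z-a)+q(z)<3\varepsilon$.

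Lemma 2.1, applied to $\psi(z):=q(z-a)+q(z)$, now yields $z\in D$ with $z\le a$ and $z\le0$. Since $D=\mathrm{Min}(D)$, we have $z=a$. Hence $a\in-K$. □

## References

[1] Banks, H. T., Jacobs, M. Q.: A differential calculus for multifunctions. *J. Math. Anal. Appl.* 29, 246–272 (1970).

[2] Dempe, S., Pilecka, M.: Optimality conditions for set-valued optimisation problems using a modified Demyanov difference. *J. Optim. Theory Appl.* 171, 402–421 (2016).

[3] Erdős, P., Hajnal, A.: On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.* 17, 61–99 (1966).

[4] Erdős, P., Jackson, S., Mauldin, R. D.: On partitions of lines and space. *Fund. Math.* 145, 101–119 (1994).

[5] Fort, M. K., Jr.: A theorem concerning functions discontinuous on a dense set. *Amer. Math. Monthly* 58, 408–410 (1951).

[6] Ha, T. X. D.: A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. *Optimization* 67, 1031–1050 (2018). Statement numbers refer to the version of April 24, 2017.

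[7] Hamel, A. H., Schrage, C.: Directional derivatives, subdifferentials and optimality conditions for set-valued convex functions. *Pac. J. Optim.* 10, 667–689 (2014).

[8] Han, Y.: A Hausdorff-type distance, the Clarke generalized directional derivative and applications in set optimization problems. *Appl. Anal.* 101, 1243–1260 (2022).

[9] Jahn, J.: Directional derivatives in set optimization with the set less order relation. *Taiwanese J. Math.* 19, 737–757 (2015).

[10] Kechris, A. S.: *Classical Descriptive Set Theory.* Springer, New York, 1995.

[11] Kuratowski, K.: Sur une caractérisation des alephs. *Fund. Math.* 38, 14–17 (1951).

[12] Marstrand, J. M.: Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.* (3) 4, 257–302 (1954).

[13] Mattila, P.: *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, Cambridge, 1995.

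[14] Morayne, M.: On differentiability of Peano type functions. *Colloq. Math.* 53, 129–132 (1987).

[15] Nikodym, O.: Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. *Fund. Math.* 10, 116–168 (1927).

[16] Thomson, B. S.: *Symmetric Properties of Real Functions.* Marcel Dekker, New York, 1994.
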